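# Gradient Projection in Optimal Mode Scheduling: Convergence and a Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the bilevel algorithm that schedules the modes of a nonlinear switched system by alternately optimizing the switching times and inserting one new mode. Axelsson, Wardi, Egerstedt, and Verriest proved that its optimality function tends to zero if each timing optimization opens with a search along a special curve. They left open whether ordinary gradient projection can be used instead. We settle this question for continuously differentiable data, dynamics of linear growth, and exactly solved subproblems. The special curve turns out to be one of a family of weighted projection curves, and the convergence theorem extends to all weights whose sum stays bounded. For ordinary gradient projection, with Armijo backtracking from a step size $\Lambda_N$ that is nondecreasing in the number $N$ of switching times, the optimality function tends to zero on every problem if and only if $\inf_N\Lambda_N/N>0$. Necessity is shown by a $C^\infty$ example with three modes; with two modes, a constant $\Lambda_N$ suffices. Below the threshold, only $O(\sqrt n)$ of the first $n$ iterates can violate a given tolerance. For arbitrary step sizes that pass the Armijo test and lead to Kuhn-Tucker points, the bound is $O(n^{2/3})$.

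**Key Words.** Switched-mode systems, mode insertion, gradient projection, optimality functions, optimal control.

## 1. Introduction

A schedule for a switched-mode system specifies a sequence of modes and the times at which one mode gives way to the next. Suppose that it is to be chosen so as to minimize a cost on the state trajectory. When the sequence is fixed, this is a nonlinear program, the *timing problem*, for which several methods are available (Refs. 2-4). To vary the sequence as well, Axelsson, Wardi, Egerstedt, and Verriest (Ref. 1), building on Ref. 2, alternate between solving the timing problem and inserting the mode that lowers the cost at the fastest rate. This rate $D(\xi)\le0$ serves as the optimality function of the schedule $\xi$. Theorem 4.1 of Ref. 1 states that $D(\xi_j)\to0$ along the computed schedules.

That theorem requires every timing problem to be opened by an Armijo search along a particular piecewise-linear curve. The authors of Ref. 1 first tried projected gradient descent, but could not bound its progress uniformly in the number of switching times. In their Remark 4.1, they report that they could not prove convergence with such a method and did not believe it to hold.

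Later work took other directions. Gonzalez et al. (Ref. 5) added constraints and continuous inputs to the bilevel scheme. Wardi and Egerstedt (Ref. 6) dispensed with the timing problem, changed the mode on sets of positive measure, and proved $\limsup_jD(\xi_j)=0$ for the resulting algorithm. Caldwell and Murphey (Ref. 7) and Vasudevan et al. (Ref. 8) take steps in a larger space of controls and map the result back to a schedule. To our knowledge, the question raised in Ref. 1 has remained open.

The question has two parts: (i) For which projection methods does $D(\xi_j)\to0$ hold? (ii) What remains true when it fails? We work with continuously differentiable data, dynamics of linear growth, and exact computations, and obtain the following answers.

* The curve of Ref. 1 is a gradient-projection curve for a weighted metric in which the old switching times have weight zero. The limit $D(\xi_j)\to0$ holds for all weights with bounded sum. With two modes, it holds for all bounded weights (Theorem 4.1).
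* Let ordinary gradient projection backtrack from a step size $\Lambda_N$ that is nondecreasing in the dimension $N$. Then $D(\xi_j)\to0$ on every problem if and only if $\inf_N\Lambda_N/N>0$ (Corollary 5.1). Thus the doubt expressed in Ref. 1 is justified for constant $\Lambda_N$, already with three modes, while the choice $\Lambda_N=N$ removes the need for a special first step.
* For constant $\Lambda_N$, at most $O(\sqrt n)$ of the first $n$ schedules have $D(\xi_j)\le-\delta$. If the data have locally Lipschitz derivatives, the tolerance $\delta$ is met after $O(\delta^{-2})$ insertions, the same order that the estimates of Ref. 1 give for the special curve. For arbitrary step sizes that pass the Armijo test and lead to Kuhn-Tucker points, the two bounds become $O(n^{2/3})$ and $O(\delta^{-4})$ (Theorems 4.1 and 4.2, Corollary 4.1).

The positive results rest on two facts. A profitable insertion is far, in time, from all other occurrences of the same mode. On the other hand, few insertions can be far from all such occurrences in the modal sequence. Hence, most profitable insertions have few switching times in their way.

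Section 2 introduces a counting principle that replaces sufficient descent. Section 3 states the problem and derives estimates that do not depend on the dimension. Section 4 proves the convergence theorems, Section 5 constructs the counterexample, and Section 6 concludes.

## 2. Conceptual Framework for Convergence in Density

Let an algorithm compute points $\xi_0,\xi_1,\dots$ along which a cost $J$, bounded from below, does not increase. Put $\Delta:=J(\xi_0)-\inf J$, and let $D\le0$ be an optimality function in the sense of Ref. 9. For $\delta>0$, define

$$B_n(\delta):=\#\{\,0\le j<n:\ D(\xi_j)\le-\delta\,\}.\tag{1}$$

The limit $D(\xi_j)\to0$ means that $B_n(\delta)$ is bounded in $n$ for every $\delta$. It follows from *sufficient descent*, the property that each iteration counted in Eq. (1) lowers $J$ by at least a positive amount depending only on $\delta$.

**Definition 2.1.** The sequence *converges in density* if $B_n(\delta)/n\to0$ for every $\delta>0$.

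Convergence in density implies $\limsup_jD(\xi_j)=0$, the notion used in Refs. 10 and 6. In particular, the stopping rule $D(\xi_j)>-\delta$ is eventually met. We shall prove such convergence by letting the guaranteed descent depend on a number $m_j$ that is seldom large.

**Proposition 2.1.** Fix $n$ and $\delta$. Let $m_0,\dots,m_{n-1}$ and $A$ be positive numbers such that $\#\{j<n:m_j\ge M\}\le A/M$ for all $M>0$. Let $\eta$ be a positive nonincreasing function such that $J(\xi_j)-J(\xi_{j+1})\ge\eta(m_j)$ whenever $j<n$ and $D(\xi_j)\le-\delta$. If $B:=B_n(\delta)>0$, then

$$B\,\eta(2A/B)\le2\Delta.\tag{2}$$

**Proof.** At most $B/2$ indices have $m_j\ge2A/B$. Therefore, at least $B/2$ iterations lower $J$ by at least $\eta(2A/B)$ each. □

## 3. Problem Formulation

Let $\Phi$ be a finite set of functions $f_g:R^d\to R^d$, whose indices $g$ are called modes. A *schedule* $\xi=(\sigma,s)$ consists of a modal sequence $\sigma=\{\sigma(1),\dots,\sigma(N+1)\}$ and a vector $s$ in

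$$S_N:=\{(\tau_1,\dots,\tau_N):\ 0\le\tau_1\le\dots\le\tau_N\le T\}.$$

Put $\tau_0:=0$ and $\tau_{N+1}:=T$. The $k$th *arc* is the interval $[\tau_{k-1},\tau_k]$, and its duration is $w_k:=\tau_k-\tau_{k-1}$. The arc is *null* if $w_k=0$. The times and durations belonging to $s'$ or $\hat s$ carry the same accents. The state and the cost are given by

$$\dot x=f_{\sigma(k)}(x)\ \text{ on arc }k,\qquad x(0)=x_0,\qquad J=\int_0^TL(x,t)\,dt.\tag{3}$$

The first assumption below is in force throughout. The second is used only where it is mentioned.

**Assumption 3.1.** Each $f_g$ is continuously differentiable, and $\|f_g(x)\|/(1+\|x\|)$ is bounded. The functions $L$ and $\partial L/\partial x$ are continuous on $R^d\times[0,T]$.

**Assumption 3.2.** The derivatives $\partial f_g/\partial x$ and $\partial L/\partial x$ are locally Lipschitz in all their arguments.

The timing problem $P_\sigma$ is to minimize $J$ over $S_N$ for fixed $\sigma$. Its Kuhn-Tucker points are those $s$ for which $\langle\nabla J(s),s'-s\rangle\ge0$ for all $s'\in S_N$. Define the costate by

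$$\dot p=-\Big(\frac{\partial f_{\sigma(k)}}{\partial x}\Big)^Tp-\Big(\frac{\partial L}{\partial x}\Big)^T\ \text{ on arc }k,\qquad p(T)=0.\tag{4}$$

It is known (Refs. 2 and 1) that $J$ is continuously differentiable on $S_N$, with

$$\frac{\partial J}{\partial\tau_k}=p(\tau_k)^T\big(f_{\sigma(k)}(x(\tau_k))-f_{\sigma(k+1)}(x(\tau_k))\big).\tag{5}$$

To *insert* mode $g$ at a time $t$ of a nonnull arc $i$ means to replace the entry $\sigma(i)$ by $\sigma(i),g,\sigma(i)$ and to add two switching times equal to $t$. (Ref. 1 omits the outer copy of $\sigma(i)$ when $t=0$ or $t=T$. Our proofs apply under either convention.) The *insertion gradient* is

$$D_{g,t}(\xi):=p(t)^T\big(f_g(x(t))-f_{\sigma(i)}(x(t))\big).\tag{6}$$

An insertion is *admissible* if the new sequence belongs to a prescribed set $\Psi$ of modal sequences. Let $D(\xi)$ be the least of zero and the gradients of the admissible insertions. The algorithm of Ref. 1 reads as follows.

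**Algorithm 3.1.** Start with $\sigma_0\in\Psi$ and $j=0$.

*Step 1:* Compute a Kuhn-Tucker point $s_j$ of $P_{\sigma_j}$, and put $\xi_j:=(\sigma_j,s_j)$.

*Step 2:* Stop if $D(\xi_j)=0$. Otherwise, select an admissible insertion with $D_{g,t}(\xi_j)=D(\xi_j)$.

*Step 3:* Perform this insertion and call the result $(\sigma_{j+1},\hat s_{j+1})$. Increase $j$ by one and return to Step 1.

As in Ref. 1, the computations are exact and null arcs are retained. The dimension $N(j)$ of $s_j$ is increasing, and $N(j)\le N(0)+2j$.

For a given schedule and each mode $g$, define

$$H_g(t):=p(t)^Tf_g(x(t))+q(t),\qquad q(t):=-\int_t^T\frac{\partial L}{\partial x}(x(r),r)\,\dot x(r)\,dr.\tag{7}$$

The next lemma is a form of the classical constancy of the Hamiltonian. It takes the place of the telescoping sums in Lemma 4.6 of Ref. 1.

**Lemma 3.1.** The function $H_{\sigma(k)}$ has a constant value $\pi_k(s)$ on arc $k$, and

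$$\frac{\partial J}{\partial\tau_k}=\pi_k-\pi_{k+1},\qquad\langle\nabla J(s),s'-s\rangle=\sum_{k=1}^{N+1}\pi_k(s)(w'_k-w_k).\tag{8}$$

At a Kuhn-Tucker point, $\pi_k\ge0$ and $\pi_kw_k=0$ for all $k$, and $D_{g,t}(\xi)=H_g(t)$.

**Proof.** By Eqs. (3) and (4), the derivative of $p^Tf_{\sigma(k)}(x)$ on arc $k$ is $-(\partial L/\partial x)\dot x=-\dot q$. Eq. (8) follows from Eq. (5) and summation by parts. The durations range over a simplex, so at a Kuhn-Tucker point every nonnull arc has the smallest of the values $\pi_k$. This value is zero, because the last nonnull arc contains $T$ and $H_g(T)=0$. Finally, Eq. (6) reads $D_{g,t}=H_g(t)-\pi_i$, and $\pi_i=0$. □

**Lemma 3.2.** There are a constant $K>0$ and a nondecreasing function $\omega$ with $\omega(0^+)=0$, both independent of the schedule and of $N$, such that $|J|\le K$, each $H_g$ is $K$-Lipschitz, and

$$|\pi_k(s')-\pi_k(s)|\le\omega(\|w'-w\|_1)\quad\text{for all }s,s'\in S_N\text{ and all }k.\tag{9}$$

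Under Assumption 3.2, $\omega$ can be taken linear.

**Proof.** Gronwall's inequality bounds $x$ and $p$, and hence $\dot x,\dot p,\dot q$, uniformly over all schedules. This gives $K$.

For Eq. (9), we use the standard change of time (see Ref. 3) that maps $\vartheta\in[k-1,k]$ affinely onto arc $k$. Each of the equations for $t,x,p,q$ is then multiplied by the step function $w(\vartheta):=w_k$. At a given $\vartheta$, the two schedules use the same mode. Moreover,

$$\int w\,d\vartheta=T,\qquad\int|w'-w|\,d\vartheta=\|w'-w\|_1=:e.$$

At equal values of $\vartheta$, Gronwall's inequality therefore gives $|t'-t|+\|x'-x\|\le Ce$, with $C$ independent of $N$.

Let $\omega_0$ be a common modulus of continuity of $f_g$, $\partial f_g/\partial x$, and $\partial L/\partial x$ on a compact set containing all trajectories. Gronwall's inequality, applied backward, gives $\|p'-p\|+|q'-q|\le C'(e+\omega_0(Ce))$. Since $\pi_k$ is the value of $p^Tf_{\sigma(k)}(x)+q$ at $\vartheta=k$, Eq. (9) follows. Under Assumption 3.2, $\omega_0$ is linear. □

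## 4. Convergence Analysis

Consider iteration $j$, in which mode $g$ is inserted at time $t$. Write $N=N(j+1)$, $\hat s=\hat s_{j+1}$, and $\delta_j=-D(\xi_j)$, and let $k$ be the index of the new arc. The insertion changes neither $x$ nor $p$. By Lemma 3.1, the following holds at $s=\hat s$ with $\delta=\delta_j$:

$$\pi_k=-\delta<0,\qquad\pi_l\ge0\ \text{ and }\ \pi_lw_l=0\quad(l\ne k).\tag{10}$$

We first compute the projection curve from any point $s\in S_N$, for any numbers $\pi_l$ satisfying Eq. (10). Give the switching times weights $b_1,\dots,b_N\ge0$, positive at the ends of arc $k$. For $\lambda\ge0$, put

$$\begin{aligned}u(\lambda)&:=\min\Big\{u\in[0,\tau_{k-1}]:\ \sum_{l=1}^{k-1}b_l(\tau_l-u)_+\le\lambda\delta\Big\},\\ v(\lambda)&:=\max\Big\{v\in[\tau_k,T]:\ \sum_{l=k}^{N}b_l(v-\tau_l)_+\le\lambda\delta\Big\}.\end{aligned}\tag{11}$$

Let $C(\lambda)\in S_N$ have the coordinates $\min\{\tau_l,u(\lambda)\}$ for $l<k$ and $\max\{\tau_l,v(\lambda)\}$ for $l\ge k$. Thus arc $k$ expands and pushes ahead of it the switching times that it meets. Its gain in length is $a(\lambda):=v(\lambda)-u(\lambda)-w_k$. The sums in Eq. (11) are convex and strictly monotone on the indicated intervals, so $a$ is continuous and concave, with $a(0)=0$.

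The following lemma is an instance of the pooling that occurs in isotonic regression (Ref. 11).

**Lemma 4.1.** Under Eq. (10), for $\lambda>0$, the point $C(\lambda)$ minimizes

$$\sum_{l=1}^{N+1}\pi_l(w'_l-w_l)+\frac1{2\lambda}\sum_{l=1}^Nb_l(\tau'_l-\tau_l)^2\tag{12}$$

over $s'\in S_N$. At $s'=C(\lambda)$, the first sum equals $-\delta a(\lambda)$, and $\|w'-w\|_1=2a(\lambda)$.

**Proof.** Given $s'$, put $u=\tau'_{k-1}$ and $v=\tau'_k$. For $l\ne k$, we have $\pi_l(w'_l-w_l)=\pi_lw'_l\ge0$. Since the $\tau'_l$ are ordered, expression (12) is at least

$$\Big[-\delta(\tau_{k-1}-u)+\frac1{2\lambda}\sum_{l<k}b_l(\tau_l-u)_+^2\Big]+\Big[-\delta(v-\tau_k)+\frac1{2\lambda}\sum_{l\ge k}b_l(v-\tau_l)_+^2\Big].$$

The brackets are convex, and differentiation shows that $u(\lambda)$ and $v(\lambda)$ minimize them on $[0,T]$. At $C(\lambda)$ no arc other than arc $k$ has grown, so the lower bound is attained. The last two assertions follow from the same observation and from $\sum w'_l=T$. □

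Fix $\alpha,\beta\in(0,1)$. A step from $s$ to $s'$ *passes the Armijo test* (in the form of Ref. 12) if

$$J(s')-J(s)\le\alpha\langle\nabla J(s),s'-s\rangle.\tag{13}$$

We consider two ways of carrying out Step 1 after an insertion.

**Procedure 4.1.** Choose weights as above; they may depend on $j$.

*First Step:* Move from $\hat s$ to $C(\lambda)$, where $\lambda$ is the first of $1,\beta,\beta^2,\dots$ for which this step passes the Armijo test.

*Subsequent Steps:* By any method, compute a Kuhn-Tucker point $s_{j+1}$ with $J(s_{j+1})\le J(C(\lambda))$.

**Procedure 4.2.** Let $\Pi$ be the Euclidean projection onto $S_N$. Starting from $s^0=\hat s$, iterate

$$s^{\nu+1}=\Pi\big(s^\nu-\lambda_\nu\nabla J(s^\nu)\big),\tag{14}$$

with any $\lambda_\nu>0$ such that each step passes the Armijo test. The output $s_{j+1}$ is the last iterate or an accumulation point, and is required to be a Kuhn-Tucker point.

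**Remark 4.1.** Give the new switching times the weight $\delta_j$ and all others the weight zero. Then $C$ is the curve of Ref. 1, and Procedure 4.1 is the procedure of that paper with geometric trial steps. The two Armijo tests agree until the new arc reaches an end of the horizon, which is the case worked out there. These weights have bounded sum, since $\delta_j\le KT$.

**Remark 4.2.** By *gradient projection with initial step* $\Lambda_N$ we mean Eq. (14), with $\lambda_\nu$ the first of $\Lambda_N,\beta\Lambda_N,\dots$ that passes the test. For a continuously differentiable function on a closed convex set, all accumulation points of this method are Kuhn-Tucker points (Ref. 13, Section 2.3). By Eq. (8) and Lemma 4.1, the method is the case $b_l\equiv1/\Lambda_N$ of Procedure 4.1.

**Remark 4.3.** Procedure 4.2 includes the feasible-direction method that moves along the projection $h$ of $-\nabla J(s)$ onto the cone of feasible directions. Indeed, the translate of this cone by $s$ contains $S_N$. Hence, $s+\lambda h=\Pi(s-\lambda\nabla J(s))$ whenever $s+\lambda h\in S_N$.

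For each $\delta>0$, fix $\rho=\rho(\delta)>0$ such that

$$2\rho\le\min\{\delta/K,\ T/2\},\qquad\omega(2\rho)\le(1-\alpha)\delta/4.\tag{15}$$

Let $m_j$ be the number of entries of $\sigma_{j+1}$ that lie strictly between the new entry and the nearest other entry equal to $g$. If there is no other such entry, put $m_j:=N(j+1)$.

The analysis has three parts. We show that the new arc can expand by $\rho$ while moving at most $m_j$ switching times, that $m_j$ is seldom large, and that the descent of either procedure can be bounded in terms of $m_j$.

**Lemma 4.2.** If $\delta_j\ge\delta$, there is an integer $m$ with $1\le m\le m_j$ such that

$$\hat\tau_{k+m}\ge t+2\rho\qquad\text{or}\qquad\hat\tau_{k-1-m}\le t-2\rho,\tag{16}$$

where the index in question lies in $\{0,\dots,N+1\}$.

**Proof.** Let arc $l\ne k$ have mode $g$. On it, $H_g=\pi_l\ge0$, whereas $H_g(t)\le-\delta$. By Lemma 3.2, this arc is at a distance of at least $\delta/K\ge2\rho$ from $t$. For the nearest such entry, $l=k\pm(m_j+1)$, this is Eq. (16) with $m=m_j$.

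If there is no such arc, one end of the horizon is at least $T/2$ away from $t$, and we take $m=N+1-k$ or $m=k-1$. In all cases $m\ge1$, since $\hat\tau_{k-1}=\hat\tau_k=t$. □

The two alternatives in Eq. (16) are symmetric, and the proofs below are written for the first.

**Lemma 4.3.** For all $n\ge1$ and $M>0$,

$$\#\{j<n:\ m_j\ge M\}\le2|\Phi|N(n)/M.\tag{17}$$

If $|\Phi|=2$, then $m_j\le N(0)+2$ for all $j$.

**Proof.** Regard one copy of each split entry as the original. Entries are then only added, so the number of entries between two given ones never decreases. Suppose that iterations $j'<j<n$ insert the same mode and that $m_j\ge M$. At least $M$ entries separate the two inserted entries in $\sigma_{j+1}$, and hence in $\sigma_n$. Since $\sigma_n$ has $N(n)+1$ entries, each mode contributes at most $1+N(n)/M$ indices to Eq. (17). This proves the bound for $M\le N(n)$. For $M>N(n)$, the set is empty.

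By Lemma 4.2, an inserted entry differs from its neighbors. Therefore, no run of equal entries ever has length greater than $N(0)+1$. With two modes, the entries counted by $m_j$ form such a run, unless $g$ is absent from $\sigma_j$. That can happen only for $j=0$, and then $m_0=N(1)\le N(0)+2$. □

**Lemma 4.4.** Let Procedure 4.1 be used, and let $\bar b_j$ be the sum of the $m_j$ largest weights. If $\delta_j\ge\delta$, then

$$J(\xi_j)-J(\xi_{j+1})\ge\alpha\delta\min\{\beta\rho,\ \delta/\bar b_j\}.\tag{18}$$

**Proof.** Integrate the gradient along the segment from $\hat s$ to $C(\lambda)$. By Eqs. (8) and (9) and Lemma 4.1,

$$J(C(\lambda))-J(\hat s)\le-\delta_ja(\lambda)+2a(\lambda)\,\omega(2a(\lambda)).$$

By Eq. (15), the test is passed whenever $a(\lambda)\le\rho$. The search thus terminates, and the accepted step lowers $J$ by at least $\alpha\delta a(\lambda)$.

If the accepted $\lambda$ is less than 1, then $a(\lambda/\beta)>\rho$, and concavity gives $a(\lambda)\ge\beta\rho$. If $\lambda=1$, consider $v:=t+\min\{\rho,\delta/\bar b_j\}$. By Lemma 4.2, $v\le T$, and at most $m_j$ terms of the second sum in Eq. (11) are nonzero. That sum is then at most $\bar b_j(v-t)\le\delta_j$. Hence, $a(1)\ge v-t$. □

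In Procedure 4.2 the first step may be arbitrarily short, so the whole path has to be used.

**Lemma 4.5.** Let Procedure 4.2 be used. If $\delta_j\ge\delta$, then

$$J(\xi_j)-J(\xi_{j+1})\ge\frac{\alpha\delta\rho}{4\sqrt{m_jN(j+1)}}.\tag{19}$$

**Proof.** Put $r:=\rho/(2\sqrt N)$ and $\Omega:=\{s\in S_N:\|s-\hat s\|\le r\}$. Let $s,s'\in\Omega$. Since $\|w-\hat w\|_1\le2\sqrt Nr=\rho$, Eqs. (9), (10), and (15) give

$$\pi_k(s)-\pi_l(s)\le-\delta/2\qquad(l\ne k).$$

Each coordinate of $s'$ is within $\rho/2$ of that of $\hat s$. By Lemma 4.2, some arc $l$ with $k<l\le k+m_j$ is therefore nonnull at $s'$. Let $e$ have ones in the positions $k,\dots,l-1$ and zeros elsewhere. Motion along $e$ transfers duration from arc $l$ to arc $k$. Thus $e$ is a feasible direction at $s'$, and

$$\|e\|\le\sqrt{m_j},\qquad\langle\nabla J(s),e\rangle=\pi_k(s)-\pi_l(s)\le-\delta/2.$$

Taking $s'=s$ shows that the closed set $\Omega$ contains no Kuhn-Tucker point. Consequently, the iterates leave $\Omega$.

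Suppose now that $s'=\Pi(s-\lambda\nabla J(s))$ with $\lambda>0$ and $s,s'\in\Omega$. The variational inequality of the projection gives $\langle s'-s+\lambda\nabla J(s),e\rangle\ge0$, whence $\|s'-s\|\ge\lambda\delta/(2\sqrt{m_j})$. Applied to the direction $s-s'$, it then gives

$$\langle\nabla J(s),s-s'\rangle\ge\frac{\|s'-s\|^2}{\lambda}\ge\frac{\delta\,\|s'-s\|}{2\sqrt{m_j}}.\tag{20}$$

In the first step that leaves $\Omega$, reduce $\lambda$ until the projected point is at distance $r$ from $\hat s$. Since $\Pi$ is a monotone map, this does not increase the left side of Eq. (20). The preceding steps and this shortened one have total length at least $r$. Summing Eq. (20) over them and using Eq. (13) yields Eq. (19). □

We can now state the main convergence results.

**Theorem 4.1.** Let Assumption 3.1 hold. Suppose that Algorithm 3.1 with Procedure 4.1 computes an infinite sequence $\{\xi_j\}$, and that no weight ever exceeds a constant $b$.

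(i) If the sum of the weights is bounded uniformly in $j$, or if $|\Phi|=2$, then $\lim_{j\to\infty}D(\xi_j)=0$.

(ii) In every case, for all $\delta>0$ and $n\ge1$,

$$B_n(\delta)\le\max\Big\{\frac{2\Delta}{\alpha\beta\delta\rho(\delta)},\ \frac1\delta\sqrt{\frac{8b|\Phi|\Delta N(n)}{\alpha}}\Big\}.\tag{21}$$

In particular, $B_n(\delta)=O(\sqrt n)$, and the sequence converges in density.

**Proof.** Under either hypothesis of (i), the numbers $\bar b_j$ are bounded; for two modes, this follows from $\bar b_j\le bm_j$ and Lemma 4.3. Lemma 4.4 then gives sufficient descent.

For (ii), Lemmas 4.3 and 4.4 allow us to apply Proposition 2.1 with $A=2|\Phi|N(n)$ and $\eta(m)=\alpha\delta\min\{\beta\rho,\delta/(bm)\}$. Solving Eq. (2) for $B$ gives Eq. (21). □

**Theorem 4.2.** Let Assumption 3.1 hold, and suppose that Algorithm 3.1 with Procedure 4.2 computes an infinite sequence. Then, for all $\delta>0$ and $n\ge1$,

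$$B_n(\delta)\le\Big(\frac{16\,\Delta\sqrt{|\Phi|}\,N(n)}{\alpha\delta\rho(\delta)}\Big)^{2/3}.\tag{22}$$

In particular, $B_n(\delta)=O(n^{2/3})$, and the sequence converges in density.

**Proof.** By Lemmas 4.3 and 4.5, Proposition 2.1 applies with the same $A$ and with $\eta(m)=\alpha\delta\rho/(4\sqrt{mN(n)})$. □

**Corollary 4.1.** Consider the setting of either theorem.

(i) Under Assumption 3.2, as $\delta\to0$, the first index with $D(\xi_j)>-\delta$ is $O(\delta^{-2})$ for Procedure 4.1 and $O(\delta^{-4})$ for Procedure 4.2.

(ii) Suppose that all modal sequences are allowed. If, for each mode, the indicator function of the times at which $\xi_j$ uses it converges weakly in $L^2[0,T]$, then $D(\xi_j)\to0$.

**Proof.** For (i), take $\rho$ proportional to $\delta\le1$, and put $B_n(\delta)=n$ in Eqs. (21) and (22).

For (ii), the functions $x,p,q$ are uniformly bounded and uniformly Lipschitz. Every uniform limit of a subsequence solves Eqs. (3), (4), and (7) with the modes averaged according to the weak limits, and that solution is unique. Hence, the functions $H_g$ converge uniformly, and $D(\xi_j)=\min_{g,t}H_g(t)$ has a limit. Convergence in density forces this limit to be zero. □

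## 5. Counterexample

We now show that the hypotheses of Theorem 4.1(i) cannot be dropped, even if every lower-level step is a gradient-projection step.

**Theorem 5.1.** Let $\alpha\in(0,1)$, and let $\{\Lambda_N\}$ be a nondecreasing positive sequence with $\liminf\Lambda_N/N=0$. There is a problem with three bounded $C^\infty$ modal functions on $R^5$, a $C^\infty$ cost function, and no restriction on the modal sequences, that has the following property.

Start Algorithm 3.1 from $\sigma_0=\{1\}$. After each insertion, run the iteration (14) from $\hat s$ with any step sizes $\lambda_\nu\in(0,\Lambda_N]$ whose sum diverges. Then every step passes the Armijo test, and the iterates converge to a Kuhn-Tucker point. The selection in Step 2 is always unique, the algorithm never stops, and

$$D(\xi_j)<-1\quad\text{for infinitely many }j.$$

The run will consist of cycles. In each cycle, many insertions of little value crowd switching times around $t=6$. A valuable insertion is then made there, but the new arc must push the crowd and grows slowly. Its growth sets in motion a less encumbered arc around $t=3$, which cancels the reward before much has been collected. Finally, both regions are cleared. As in the known examples of nonconvergent gradient descent (see Ref. 14), the motion is sustained by smooth terms of rapidly decreasing size.

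**Fixed ingredients.** All functions below are $C^\infty$ on $R$.

Let $\psi$ be even, strictly decreasing on $[0,1]$, and zero outside $(-1,1)$, with $\psi(0)=1$ and $\int\psi=1$. Put $\zeta(r):=\int_{-r}^r\psi$, and define $r_0,r_1$ by $\zeta(r_0)=1/4$ and $\zeta(r_1)=7/8$. Put $Z:=(2,4)$ and $Y:=(5,7)$.

Let $\kappa$ be positive on the intervals $I_i:=(\frac1{2i+1},\frac1{2i})$, $i\ge1$, and zero elsewhere. Let it have a unique maximizer on each $I_i$, with maxima that are at most 1 and strictly decreasing in $i$. Put $c_0:=0$ and $c_i:=\int_{I_1\cup\dots\cup I_i}\kappa$. Let $\gamma_i(c)$ equal 0 for $c\le c_{i-1}$ and 1 for $c\ge c_i$.

Choose $E,U,W$, with compactly supported derivatives, such that:

* $E\ge0$ is supported in $[\frac18,\frac78]$, $E(\frac14)=1$, and $E'\ge1$ on $[\frac14,\frac12]$;
* $U'(0)=2$, $U'>0$ on $[0,\frac14)$, and $U'=0$ on $[\frac14,1]$;
* $W'\ge0$, $W'=0$ on $[0,\frac14]$, and $W'=1$ on $[\frac12,1]$.

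For a schedule on $[0,10]$, let $\chi_g$ be the indicator function of mode $g$, and put

$$c:=\int\chi_2\kappa\,dt,\qquad z:=\int\chi_3(t)\psi(t-3)\,dt,\qquad y:=\int\chi_3(t)\psi(t-6)\,dt.$$

**The cost.** Cycle $k=1,2,\dots$ has parameters $\varepsilon_k,\eta_k\in(0,1]$ and a function $\varphi_k\ge0$. This function is positive precisely on finitely many open intervals, called *teeth*, whose closures are disjoint subsets of $(Z\cup Y)\setminus\{3,6\}$. The teeth are placed symmetrically about 3 in $Z$ and about 6 in $Y$. On each tooth, $\varphi_k$ has a unique maximizer, and the maxima are distinct.

The cycle consists of the *phases* $i=3k-2,\,3k-1,\,3k$. Each phase has a functional $Q_i$ and a *pattern* of modes on $Z\cup Y$:

| $i$ | $Q_i$ | Pattern $i$ |
|---|---|---|
| $3k-2$ | $-\eta_k\int\chi_2\varphi_k\,dt$ | mode 2 on the teeth, mode 1 elsewhere |
| $3k-1$ | $-\eta_k(y+U(z))-\varepsilon_kW(z)$ | mode 3 |
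| $3k$ | $-\eta_k\int\chi_1(t)\big(\psi(t-3)+2\psi(t-6)\big)dt$ | mode 1 |

Put $Q_0:=0$, and let pattern 0 be mode 1. Let $R_i$ be $Q_i-Q_{i-1}$ minus its value on pattern $i-1$. With a function $V$ to be chosen last, the cost is

$$J=-E(z)y-V(c)+\sum_{i\ge1}\gamma_i(c)R_i.\tag{23}$$

To put this in the form of Eq. (3), write $R_i=e_{i,0}(z)+\sum_{g=1}^3\int\chi_ge_{i,g}\,dt$, where $e_{i,1},e_{i,2},e_{i,3}$ vanish outside $Z\cup Y$. Take $T=10$, $x(0)=0$, and

$$f_g(x)=\Big(1,\ \mathbf 1_{g=2}\,\kappa(x_1),\ \mathbf 1_{g=3}\,\psi(x_1-3),\ \mathbf 1_{g=3}\,\psi(x_1-6),\ \sum_i\gamma_i(x_2)e_{i,g}(x_1)\Big)^T,$$

$$L(x)=\psi(x_1-9)\Big(x_5-E(x_3)x_4-V(x_2)+\sum_i\gamma_i(x_2)e_{i,0}(x_3)\Big).$$

Here $x_1=t$, and $x_2=c$ for $t\ge1$. The components $x_3,x_4,x_5$ are constant for $t\ge7$, with $x_3=z$ and $x_4=y$. Thus the cost is indeed given by Eq. (23).

Each $Q_i$ also consists of an integral and a function of $z$. Define its *size* as the sum of the $C^{i+1}$ norms of the weight in that integral and of that function. The $C^i$ norms of $e_{i,0},\dots,e_{i,3}$ are bounded by a fixed multiple of the sum of the sizes of $Q_{i-1}$ and $Q_i$. Hence, there are numbers $\theta_i>0$, depending only on the functions $\gamma_l$, such that the condition

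$$\operatorname{size}(Q_i)\le\theta_i\qquad(i\ge1)\tag{24}$$

bounds the $C^i$ norm of the $i$th term of each series by $2^{-i}$. Under Eq. (24), $f_g$ and $L$ are $C^\infty$, and $f_g$ is bounded.

Two facts will be used repeatedly. First, a switching time outside $Z\cup Y\cup\bigcup_lI_l$ has zero partial derivative, since the three modes agree there. Second, for $c\in[c_{i-1},c_i]$, the series telescopes, and $\gamma_l'(c)=0$ for $l\ne i$. Differences and first derivatives of $J$ can then be computed from

$$-E(z)y-V(c)+Q_{i-1}+\gamma_i(c)R_i.\tag{25}$$

At $c=c_i$, they can be computed from $-E(z)y-V(c)+Q_i$.

**Two kinds of timing problems.** In the next two lemmas, the step sizes are as in Theorem 5.1. The first lemma covers all but two of the timing problems of a cycle.

**Lemma 5.1.** Let $\varphi$ be smooth, positive on an open interval $I$, and zero at its ends. Let an arc $[u,v]$ be inserted at a point of $I$, and let $I$ contain no other switching time. Suppose that, while $u,v\in I$ and the other times are unchanged, all other partial derivatives vanish and

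$$J=\mathrm{const}-G\Big(\int_u^v\varphi\Big),$$

where $G$ is smooth and $G'>0$ on $[0,\int_I\varphi]$. If $\Lambda_N(|G'|+|G''|)$ is, on that interval, below a positive threshold depending only on $\varphi$ and $\alpha$, then all steps pass the Armijo test, only $u$ and $v$ move, and they converge to the ends of $I$.

**Proof.** Before projection, a step sends $(u,v)$ to $(u-\lambda G'\varphi(u),\,v+\lambda G'\varphi(v))$. Since $\varphi$ is at most a constant times the distance to the ends of $I$, these points stay in $I$ if the threshold is small. The projection is then inactive. A small threshold also bounds the Hessian in $(u,v)$ by $2(1-\alpha)/\Lambda_N$, which gives Eq. (13). Both ends move monotonically. If one had its limit inside $I$, its increments would be at least a fixed multiple of $\lambda_\nu$, contradicting $\sum\lambda_\nu=\infty$. □

In this situation we say that the inserted mode *fills* $I$.

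The second lemma treats the timing problem that follows the valuable insertion. We drop the index $k$ from $\varepsilon_k,\eta_k$. Let $Z$ and $Y$ contain $n_Z-1$ and $n_Y-1$ teeth, where $n_Z,n_Y$ are odd, and let those in $Y$ lie within a distance $q_0$ of 6. The *critical problem* has $c=c_{3k-1}$ and starts as follows.

* In $Z$, there is a mode-3 arc $[3-r,3+r]$ with $r=r_0$. There are $n_Z$ switching times at each of its ends and no others.
* In $Y$, there is a mode-3 arc $[6-q,6+q]$ with $q=0$. The other switching times in $Y$ lie one at each end of each tooth.
* Apart from the ends of these two arcs, all switching times in $Z\cup Y$ separate modes 1 and 2.

As the two arcs expand, $z=\zeta(r)$, $y=\zeta(q)$, and $J=\mathrm{const}-(E(z)+\eta)y-\varepsilon W(z)$. Only the four ends can have nonzero partial derivatives. They are $F_Z,-F_Z,F_Y,-F_Y$, from left to right, where

$$F_Z=\big(E'(z)y+\varepsilon W'(z)\big)\psi(r),\qquad F_Y=(E(z)+\eta)\psi(q).$$

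Choose $A\ge1$, independent of $\varepsilon,\eta\in(0,1]$, such that on $[r_0,1]\times[0,1]$ we have $|E'|\le A$, $|F_Z|\le A(1-r)$, and $F_Y\le A(1-q)$, and the Hessian of $J$ in $(r,q)$ has norm at most $A$. Put

$$h_0:=\frac{1-\alpha}{2A},\qquad\psi_0:=\psi(r_1),\qquad\bar q:=\frac{\varepsilon}{4A},\qquad\mu:=\frac{n_Z}{n_Y}.$$

Since $\zeta(r)\le2r$, we have $\bar q\le1/4<r_1$.

**Lemma 5.2.** Let $N$ be the dimension of the critical problem, and suppose that

$$\frac{\Lambda_N}{n_Z}\le h_0,\qquad\mu\le\frac{\psi_0^2\bar q^2}{4A},\qquad q_0=\frac{\mu\psi_0h_0}{4}.\tag{26}$$

Then, for every $\eta\in(0,1]$, all steps pass the Armijo test. The two arcs expand symmetrically, pushing the other switching times in $Z\cup Y$, and $r,q\to1$.

**Proof.** Drop the order constraint between the switching times in $[0,4]$ and the later ones. If $F_Z\ge0$, Lemma 4.1 with unit weights gives the projection for each group. If both arcs remain inside $Z$ and $Y$, the dropped constraint holds, and the result is the projection onto $S_N$. Put $h:=\lambda_\nu/n_Z\le h_0$, and mark the next iterate by a plus sign. Eq. (11) gives

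$$r^+-r=hF_Z,\qquad\mu hF_Y\le q^+-q\le(q_0-q)_++\mu hF_Y.\tag{27}$$

Since $Ah_0<1/2$, $q_0\le\mu/8$, and $\mu\le\bar q/16$, these formulas do keep $r^+,q^+<1$. They also give $q^+-q\le\bar q/16$. Thus Eq. (27) is valid as long as $F_Z\ge0$.

*Monotonicity.* We show by induction that every iterate satisfies

$$q\le\bar q\quad\text{or}\quad z>7/8,\tag{28}$$

and that this implies $F_Z\ge0$. If $z>7/8$, then $F_Z=\varepsilon\psi(r)$. Otherwise, Eq. (28) gives $2\psi_0q\le y\le\varepsilon/(2A)$. The factor $E'y+\varepsilon W'$ is at least $y$ for $z\le1/2$, and at least $\varepsilon/2\ge y$ for $z\ge1/2$. Hence, $F_Z\ge2\psi_0^2q\ge0$.

Suppose that some iterate is the first to violate Eq. (28). All earlier iterates then have $z\le7/8$ and $q\le\bar q$. The steps starting from $q\in[\bar q/2,\bar q]$ have raised $q$ by more than $\bar q/4$ in total. In each of them, $q^+-q\le\mu hA$ and $r^+-r\ge h\psi_0^2\bar q$. Together they have raised $r$ by more than $\psi_0^2\bar q^2/(4\mu A)\ge1$, which is impossible.

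*Limit.* We have $q^+-q\ge\mu h\eta\psi(q)$, and the numbers $h$ have a divergent sum. Therefore, $q\to1$. By Eq. (28), eventually $F_Z=\varepsilon\psi(r)$, and so $r\to1$.

*Armijo test.* We first check by induction that $z\le1/2$ at every iterate with $q<q_0$. If this holds at all earlier iterates, then $F_Y\ge\psi_0$ and $F_Z\le A$ there. Eq. (27) gives $r-r_0\le Aq/(\mu\psi_0)\le1/8$, and hence $z\le1/2$.

Thus $F_Y\ge\psi_0$ whenever $q<q_0$. By Eqs. (26) and (27), every step now satisfies $r^+-r\le2h_0F_Z$ and $q^+-q\le2h_0F_Y$. The decrease predicted by the gradient is

$$P:=2F_Z(r^+-r)+2F_Y(q^+-q).$$

The Taylor remainder is at most $\frac A2\big((r^+-r)^2+(q^+-q)^2\big)\le Ah_0P/2\le(1-\alpha)P$. This proves Eq. (13). □

**Proof of Theorem 5.1.** We first describe the run, assuming Eq. (26), $V'>0$ on every $[c_{i-1},c_i]$, and suitable smallness of $\eta_k$, $V'$, and $V''$. We then show that these requirements can be met.

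Say that a schedule is *at rest after phase* $i$ if:

* it uses mode 2 on $I_1,\dots,I_i$, mode 1 on the other $I_l$, and pattern $i$ on $Z\cup Y$;
* it has no switching time in $Z\cup Y\cup\bigcup_lI_l$, except for exactly one at each end of each tooth of $\varphi_k$ when $i=3k-2$.

The initial schedule is at rest after phase 0. We show that the algorithm passes from rest after phase $i-1$ to rest after phase $i$.

*Opening of each phase.* At rest, $z\in\{0,1\}$, so $E(z)=E'(z)=0$. The mode rewarded by $Q_{i-1}$ is already in use wherever it is rewarded. The only negative insertion gradients are therefore $-V'(c_{i-1})\kappa(t)$, for mode 2 in $I_l$ with $l\ge i$. Step 2 selects the maximizer of $\kappa$ in $I_i$.

On the present pattern $R_i=0$, so Eq. (25) reduces to $\mathrm{const}-V(c)$. If there are switching times at the ends of teeth, then $i=3k-1$. Their partial derivatives vanish, because $\varphi_k=0$ there and $Q_{3k-1}$, $y$, $z$ do not distinguish modes 1 and 2. By Lemma 5.1, mode 2 fills $I_i$, and $c$ becomes $c_i$.

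For the remainder of the phase, the insertion gradients in $(0,1)$ are at least $-V'(c_i)$. We take $V'(c_i)$ smaller than the absolute values of the finitely many insertion gradients selected below, so that those insertions take precedence.

*Phase $3k-2$.* Here $z=y=0$. The negative insertion gradients in $Z\cup Y$ are $-\eta_k\varphi_k(t)$, for mode 2 in the unfilled teeth. By Lemma 5.1, the teeth are filled one at a time, in decreasing order of their maxima. The schedule is then at rest.

*Phase $3k-1$.* Initially, the negative insertion gradients in $Z\cup Y$ are those of mode 3, namely $-2\eta_k\psi(t-3)$ and $-\eta_k\psi(t-6)$. Thus mode 3 is inserted at $t=3$.

While its arc $[3-r,3+r]$ has $r\le r_0$, the cost is $\mathrm{const}-\eta_kU(\zeta(r))$. The only nonzero partial derivatives are $\pm F$ at the ends of that arc, where $F=\eta_kU'(\zeta(r))\psi(r)$. By Lemma 4.1, the arc expands symmetrically, with

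$$\lambda_\nu F/n_Z\le r^+-r\le\lambda_\nu F.$$

For $r<r_0$, $F$ is positive and at most a fixed multiple of $\eta_k(r_0-r)$. For small $\eta_k$, the argument of Lemma 5.1 therefore shows that all steps pass the test and that $r\uparrow r_0$. We place the teeth in $Z$ within a distance $r_0$ of 3, so all their ends are collected at $3\pm r_0$.

In the limit, $z=1/4$ and $y=0$, and the gradient of $J$ vanishes. The insertion gradients in $Z$ vanish too. That of mode 3 in $Y$ is $-(1+\eta_k)\psi(t-6)$. At this iterate, therefore,

$$D(\xi_j)=-(1+\eta_k)<-1.\tag{29}$$

The insertion at $t=6$ produces the critical problem. By Lemma 5.2, its limit is at rest after phase $3k-1$.

*Phase $3k$.* Mode 1 is inserted at $t=6$, with gradient $-2\eta_k$. Since $z=1$, the term $E(z)y$ is inactive, and the mode fills $Y$. It is next inserted at $t=3$, with gradient $-\eta_k$. Since now $y=0$, that term is again inactive, and the mode fills $Z$. The schedule is then at rest.

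The gradient of $J$ vanishes at each of the limits above, so all of them are Kuhn-Tucker points.

*Choice of the parameters.* We treat the cycles in order. If cycle $k$ starts with $N^0$ switching times, its critical problem has dimension

$$N=N^0+4+2n_Z+2n_Y,$$

and the cycle ends with $N+6$ switching times. Make the following choices.

1. Choose $\varepsilon_k$ so that $\varepsilon_kW$ contributes at most $\theta_{3k-1}/2$ to the size of $Q_{3k-1}$. This fixes $\bar q$.
2. Since $\Lambda_N$ is nondecreasing, $\Lambda_N/N\to0$ along some sequence of integers $N\equiv N^0\pmod4$. Let $n_Z$ be the least odd integer not below $\Lambda_N/h_0$, and let $n_Y:=(N-N^0-4)/2-n_Z$, which is odd. Along this sequence, $n_Z/N\to0$ and $n_Y/N\to1/2$. Fix $N$ so large that $n_Y>0$ and the bound on $\mu$ in Eq. (26) holds.
3. Define $q_0$ by Eq. (26), and choose the teeth and $\varphi_k$.
4. Choose $\eta_k$ so small that Eq. (24) holds for the three phases, and that the finitely many smallness conditions used above hold for step sizes up to $\Lambda_{N+6}$.

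None of these choices involves $V$. The conditions on $V$ are now that $V'>0$ on each $[c_{i-1},c_i]$, and that $|V'|+|V''|$ stay below a prescribed positive number there. Take $V'$ to be a sum of nonnegative bump functions, the $i$th being positive on $[c_{i-1},c_i]$ and supported in $(c_{i-2},c_{i+1})$, where $c_{-1}:=-1$. With sufficiently small amplitudes, the sum is $C^\infty$ and meets all the bounds. Eq. (29) then occurs once in every cycle. □

**Corollary 5.1.** Fix $\alpha,\beta\in(0,1)$ and a nondecreasing positive sequence $\{\Lambda_N\}_{N\ge1}$. Let the timing problem after each insertion be solved by gradient projection with initial step $\Lambda_N$. Then $D(\xi_j)\to0$ for every problem satisfying Assumption 3.1 and every infinite run if and only if

$$\inf_{N\ge1}\Lambda_N/N>0.$$

For problems with two modes, $D(\xi_j)\to0$ holds without this condition.

**Proof.** The weights $1/\Lambda_N$ are bounded and have sum $N/\Lambda_N$, so Theorem 4.1(i) gives both positive assertions. If the infimum is zero, then $\liminf\Lambda_N/N=0$, and Theorem 5.1 applies. On that problem the first trial step is always accepted, so $\lambda_\nu=\Lambda_N$ and the step sizes have a divergent sum. □

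**Remark 5.1.** The example also defeats the feasible-direction method of Remark 4.3 when its first trial step is the largest feasible one not exceeding $\Lambda_N$. This step is always accepted. A step shorter than $\Lambda_N$ makes one more arc null, and in the run above such an arc does not reopen within the same timing problem. Only finitely many steps of each timing problem are therefore shortened, and the step sizes again have a divergent sum.

## 6. Conclusions

The descent curve of Ref. 1 and ordinary gradient projection differ in the weights that they give to the existing switching times. The optimality function tends to zero whenever the total weight stays bounded. For ordinary gradient projection with a nondecreasing initial step, this means that the step grows at least in proportion to the dimension, and with three modes no slower growth suffices in general. Without such growth, the algorithm still converges in density and meets every positive tolerance after finitely many insertions.

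The analysis assumes that the timing problems are solved exactly and that null arcs are retained. We have not determined whether the exponents $1/2$ and $2/3$ in Theorems 4.1 and 4.2 are optimal, nor whether a counterexample exists with real-analytic data.
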